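\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\def\da{\mathrm{da}}\def\dd{\mathrm{dd}}\def\M{\mathrm{M}}\def\V{\mathrm{V}}
\def\des{\mathrm{des}}\def\inv{\mathrm{inv}}\def\maj{\mathrm{maj}}
\def\lma{\mathrm{lma}}\def\rma{\mathrm{rma}}\def\lmi{\mathrm{lmi}}\def\rmi{\mathrm{rmi}}
\def\wt{\mathrm{wt}}\def\S{\mathfrak{S}}\def\A{\mathcal{A}}
\def\a{\alpha}\def\b{\beta}\def\g{\gamma}\def\de{\delta}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}

\begin{document}

\title[$q$-Stirling-Eulerian polynomials with four records]{The $q$-Stirling-Eulerian polynomials with all four kinds of records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Stirling-Eulerian polynomials of Carlitz and Scoville count permutations by descents and by two of the four kinds of records. Ji refined the descents into valleys, peaks, double ascents and double descents, and Dong, Lin and Pan added the inversion number and obtained an infinite product. We determine the joint distribution of their seven statistics and the two remaining kinds of records. The answer involves an infinite product of explicit $4\times4$ matrices and comes from a two-sided extension of Gessel's $q$-compositional formula. This extension holds for noncommuting weights, so it also counts permutations by inversions, descent set and the positions of all records. In particular, the major index can be included, and sixteen of the Stirling--Euler--Mahonian triples proposed by Dong, Lin and Pan are treated at once. We also solve their problem on a variation of Ji's polynomials.
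\end{abstract}

\maketitle

\section{Introduction}

Dong, Lin and Pan~\cite{DLP} enumerated permutations by inversions, four descent statistics, left-to-right maxima and right-to-left maxima. Our aim is to add the left-to-right minima and the right-to-left minima to their theorem without giving up any of its statistics. We begin with the notation and the earlier results.

Write $\S_n$ for the set of permutations $\sigma=\sigma_1\cdots\sigma_n$ of $\{1,\dots,n\}$. The \emph{descents} of $\sigma$ are the indices $i<n$ with $\sigma_i>\sigma_{i+1}$. Their number is $\des(\sigma)$ and their sum is $\maj(\sigma)$. The number of pairs $i<j$ with $\sigma_i>\sigma_j$ is $\inv(\sigma)$. A letter that exceeds all letters on its left is a \emph{left-to-right maximum}. Right-to-left maxima, left-to-right minima and right-to-left minima are defined in the same way. These four kinds of \emph{records} are counted by $\lma$, $\rma$, $\lmi$ and $\rmi$, respectively.

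\begin{defi}
Fix a boundary condition $(\sigma_0,\sigma_{n+1})\in\{0,\infty\}^2$. The letter $\sigma_i$, $1\le i\le n$, is a {\bf valley} if it is smaller than both neighbors, a {\bf peak} if it is larger than both, a {\bf double ascent} if $\sigma_{i-1}<\sigma_i<\sigma_{i+1}$, and a {\bf double descent} if $\sigma_{i-1}>\sigma_i>\sigma_{i+1}$. We give these letters the weights $u_1,u_2,u_3,u_4$, respectively. Under the boundary condition $(0,0)$ their numbers are denoted by $\V(\sigma)$, $\M(\sigma)$, $\da(\sigma)$, $\dd(\sigma)$.
\end{defi}

Throughout, $x$ and $y$ satisfy $x+y=u_3+u_4$ and $xy=u_1u_2$. Put
$$
P_n(q):=\sum_{\sigma\in\S_n}u_1^{\V(\sigma)}u_2^{\M(\sigma)-1}u_3^{\da(\sigma)}u_4^{\dd(\sigma)}\a^{\lma(\sigma)-1}\b^{\rma(\sigma)-1}q^{\inv(\sigma)}.
$$
The polynomial $P_n(1)$ is Ji's refinement of the Stirling-Eulerian polynomial of Carlitz and Scoville~\cite{CS}. Her formula~\cite[Theorem~1.4]{Ji} is equivalent to
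$$
\sum_{n\ge0}P_{n+1}(1)\frac{t^n}{n!}=e^{(\a u_3+\b u_4)t}\Big(\frac{x-y}{xe^{yt}-ye^{xt}}\Big)^{\a+\b}.
$$

Let $(c;q)_n=\prod_{i=0}^{n-1}(1-cq^i)$, $[n]_q!=(q;q)_n/(1-q)^n$ and $\exp_q(z)=\sum_{n\ge0}z^n/[n]_q!$. Pan and Zeng~\cite{PZ} counted permutations by inversions and the four descent statistics in terms of the series
$$
F(x,y,u,q;z):=u_1\frac{\exp_q((x-u)z)-\exp_q((y-u)z)}{x\exp_q((y-u)z)-y\exp_q((x-u)z)}.
$$
Combining their result with Gessel's $q$-compositional formula~\cite{Ge} leads to the theorem that we shall extend.

\begin{thm}[Dong, Lin and Pan~\cite{DLP}]\label{thm:DLP}
The series $\sum_{n\ge0}P_{n+1}(q)\,t^n/[n]_q!$ equals
$$
\prod_{k\ge0}\frac{\big[1-t\a q^k(1-q)\big(u_3+u_2F(x,y,u_4,q;tq^{k+1})\big)\big]^{-1}}{1-t\b q^{-k}(q-1)\big(u_4+u_2F(x,y,u_3,q^{-1};tq^{-k})\big)}.
$$
\end{thm}

Xu and Zeng have refined Ji's formula by the types of the maxima~\cite{XZ1}. They have also found $q$-analogs of the Stirling-Eulerian polynomials for a mixed major index~\cite{XZ2} and for vincular patterns~\cite{XZ3}. These results concern two kinds of maxima, or two kinds of minima, which are separated by the letter $n$ or by the letter $1$. Any three kinds of records include one of the opposite pairs $(\lma,\rmi)$ and $(\lmi,\rma)$, whose members are interleaved. The pair $(\lma,\rmi)$ was enumerated by Dumont and Kreweras~\cite{DK}, and a $q$-analog is due to Zeng~\cite{Z}. Continued fractions combine this pair with inversions and \emph{excedance} statistics~\cite{SZ,XZ3}. Jin~\cite{Jin} combined two kinds of records, including an opposite pair, with descents and inverse descents, but not with inversions. We know of no earlier formula even for $(\lma,\rmi,\des,\inv)$.

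The following polynomials cover all boundary conditions at the same time.

\begin{defi}
For $\sigma\in\S_n$ with $n\ge2$, weight $\sigma_2,\dots,\sigma_{n-1}$ by $u_1,\dots,u_4$ as above. Weight $\sigma_1$ by $\xi_1$ if $\sigma_1<\sigma_2$ and by $\xi_2$ otherwise. Weight $\sigma_n$ by $\eta_1$ if $\sigma_{n-1}<\sigma_n$ and by $\eta_2$ otherwise. Let $u(\sigma)$ be the product of these $n$ weights, and set
$$
\wt(\sigma):=u(\sigma)\,\a^{\lma(\sigma)-1}\b^{\rma(\sigma)-1}\g^{\lmi(\sigma)-1}\de^{\rmi(\sigma)-1},\qquad W_n:=\sum_{\sigma\in\S_n}\wt(\sigma)q^{\inv(\sigma)}.
$$
\end{defi}

For $\g=\de=1$ and $(\xi_1,\xi_2,\eta_1,\eta_2)=(u_3,u_2,u_2,u_4)$ we have $W_n=u_2P_n(q)$. Let $\S_n^+$ consist of the permutations in which $1$ precedes $n$, and let $W_n^+$ be the part of $W_n$ coming from $\S_n^+$. The complement $\sigma_i\mapsto n+1-\sigma_i$ shows that
\begin{equation}\label{eq:half}
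W_n=W_n^++q^{\binom n2}\,\overline{W_n^+},
\end{equation}
where the bar replaces $q$ by $1/q$ and exchanges $\a\leftrightarrow\g$, $\b\leftrightarrow\de$, $u_1\leftrightarrow u_2$, $u_3\leftrightarrow u_4$, $\xi_1\leftrightarrow\xi_2$ and $\eta_1\leftrightarrow\eta_2$. It therefore suffices to find $W_n^+$.

With $e_x=\exp_q((x-u_4)z)$, $e_y=\exp_q((y-u_4)z)$ and $\Delta=xe_y-ye_x$, define
\begin{equation}\label{def:PXY}
\Phi(z):=\frac{xy(e_x-e_y)}{\Delta},\qquad X(z):=\frac{x-y}{\Delta},\qquad Y(z):=\frac{(x-y)e_xe_y}{\Delta}.
\end{equation}
Let $z_k:=tq^k/(1-q)$, so that $\exp_q(cz_k)=1/(ctq^k;q)_\infty$. For $k\ge1$ put
$$
(a_k,b_k,c_k,d_k):=tq^k\,\big(u_3+\Phi,\;X,\;Y,\;u_4+\Phi\big)\big|_{z=z_{k+1}}
$$
and
\begin{gather*}
G_k:=\begin{pmatrix}1&0\\ q\g u_1c_k&1+q\g d_k\end{pmatrix}\begin{pmatrix}1-\a a_k&-\a u_2b_k\\0&1\end{pmatrix}^{-1},\\
L_k:=\a\g u_1\,(\xi_1,\xi_2)\,\big(\cdots G_{k+2}G_{k+1}G_k\big)\begin{pmatrix}0\\1\end{pmatrix}.
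\end{gather*}
Let $R_k$ be obtained from $L_k$ by the substitution $(\a,\g,u_1,u_2,\xi_1,\xi_2)\mapsto(\de,\b,u_2,u_1,\eta_1,\eta_2)$. We can now state the main theorem.

\begin{thm}\label{main}
For $k\ge1$ let
$$
T_k:=\begin{pmatrix}1&0&-t^2q^kL_k&0\\0&1&-\a\de u_1u_2b_k&0\\0&0&1-\de a_k&0\\0&0&0&1\end{pmatrix}^{-1}
\begin{pmatrix}1&0&0&0\\0&1-\a a_k&0&tq^k(q^k;q)_\infty R_k\\0&-c_k&1-q^k&0\\0&0&0&1\end{pmatrix},
$$
and define the $2\times2$ matrix
$$
\Omega:=\begin{pmatrix}1&0&0&0\\0&1&0&0\end{pmatrix}\big(T_1T_2T_3\cdots\big)\begin{pmatrix}0&-\a\xi_1t^2\\ \de\eta_1&1-\a\de u_3t\\0&-t\\1&0\end{pmatrix}.
$$
Then
\begin{equation}\label{eq:main}
\sum_{n\ge2}W_n^+t^n=\frac{\det\Omega}{\Omega_{22}}.
\end{equation}
\end{thm}

This is an identity of formal power series in $t$ and $q$. The products converge because $G_k$ and $T_k$ are congruent to the identity matrix modulo $q^k$. The expansion of~\eqref{eq:main} begins
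$$
\a\de\xi_1\eta_1t^2+\a\de\big(\a\de u_3\xi_1\eta_1+q\g u_1\xi_2\eta_1+q\b u_2\xi_1\eta_2\big)t^3+\cdots,
$$
with terms corresponding to $12$, $123$, $213$ and $132$. For an opposite pair alone the formula is shorter and counts all of $\S_n$ directly.

\begin{cor}\label{cor:opp}
Let $u_{0\infty}(\sigma)$ be the product of the weights of the letters of $\sigma$ under the boundary condition $(0,\infty)$. Then
$$
1+\sum_{n\ge1}t^n\sum_{\sigma\in\S_n}u_{0\infty}(\sigma)\,\a^{\lma(\sigma)}\de^{\rmi(\sigma)}q^{\inv(\sigma)}=\frac{Q_{11}}{(1-\a\de u_3t)Q_{11}-tQ_{12}},
$$
where, with $k$ increasing from left to right,
$$
Q:=\prod_{k\ge1}\begin{pmatrix}1&-\a\de u_1u_2b_k\\0&1-\de a_k\end{pmatrix}^{-1}\begin{pmatrix}1-\a a_k&0\\-c_k&1-q^k\end{pmatrix}.
$$
\end{cor}

Two problems are posed at the end of~\cite{DLP}. One asks for the generating functions of a list of Stirling--Euler--Mahonian triples. We give a single formula that refines all sixteen triples in
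\begin{equation}\label{eq:triples}
\{\lmi,\rmi,\lma,\rma\}\times\{\des,\M\}\times\{\inv,\maj\}.
\end{equation}
The other asks for the analog of Ji's formula under the boundary condition $(\infty,\infty)$. This distribution is a specialization of $W_n$, and we also give a separate formula for it.

Section~\ref{Sec:2} establishes a two-sided $q$-compositional formula and derives Theorem~\ref{main} and Corollary~\ref{cor:opp} from it. Section~\ref{Sec:3} extends Theorem~\ref{main} to descent sets and positions of records, and treats~\eqref{eq:triples}. Section~\ref{Sec:4} deals with the boundary condition $(\infty,\infty)$.

\section{A two-sided $q$-compositional formula and proof of Theorem~\ref{main}}\label{Sec:2}

\subsection{A two-sided $q$-compositional formula}

Let $\A$ be a $\mathbb Q$-algebra, not necessarily commutative. The variables $q,t,s,z$ are central, and $1/[m]_q!$ and $1/(1-q)$ are expanded in powers of $q$. Write
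$$
z^{(m)}:=\frac{z^m}{[m]_q!},\qquad D\varphi(z)=\varphi'(z):=\frac{\varphi(z)-\varphi(qz)}{(1-q)z}.
$$
Then $Dz^{(m)}=z^{(m-1)}$ for $m\ge1$, and
\begin{equation}\label{eq:shuffle}
z^{(i)}z^{(j)}={i+j\brack i}_qz^{(i+j)}.
\end{equation}
Suppose that a group of $i$ letters stands to the left of a group of $j$ letters, and that the relative order within each group is fixed. The $q$-binomial coefficient in~\eqref{eq:shuffle} counts the ways to interleave their values by the number of inversions between the groups~\cite[Section~1.7]{St}.

A \emph{pattern function} $w$ assigns an element of $\A$ to each word with distinct letters, including the empty word $\emptyset$, and depends only on the relative order of the letters. We set
$$
\hat w(z):=\sum_{m\ge0}\sum_{\tau\in\S_m}w(\tau)q^{\inv(\tau)}z^{(m)}.
$$
Given pattern functions $w_{ij}$ ($i,j\in\{1,2\}$) and an index $k\ge1$, we abbreviate
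$$
\kappa_{ij}:=tq^k\,\hat w_{ij}(z_{k+1}).
$$

We first treat the two kinds of left-to-right records. Let $\sigma\in\S_{m+2}$, $m\ge0$, end with its largest or its smallest letter. Factor it as $\sigma=r_0r_1\tau_2r_2\cdots\tau_lr_l$, where $r_0,\dots,r_l$ are its left-to-right maxima and minima and the words $\tau_i$ may be empty. For $i\ge1$, the \emph{type} $\epsilon_i$ of $r_i$ is $1$ for a maximum and $2$ for a minimum. Fix $h_1,h_2\in\A$ and define
$$
H_j(z):=\sum_{\sigma:\ \epsilon_l=j}h_{\epsilon_1}w_{\epsilon_1\epsilon_2}(\tau_2)\cdots w_{\epsilon_{l-1}\epsilon_l}(\tau_l)\,q^{\inv(\sigma_1\cdots\sigma_{m+1})}z^{(m)}\qquad(j=1,2).
$$

\begin{lem}\label{lem:one}
For $k\ge1$, the row vector $H=(H_1,H_2)$ satisfies
$$
H(z_k)=(h_1,h_2)\big(\cdots G_{k+1}G_k\big),\qquad\text{where}\quad G_k=\begin{pmatrix}1&0\\q\kappa_{21}&1+q\kappa_{22}\end{pmatrix}\begin{pmatrix}1-\kappa_{11}&-\kappa_{12}\\0&1\end{pmatrix}^{-1}.
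$$
\end{lem}

\begin{proof}
The permutations $12$ and $21$ give $H(0)=(h_1,h_2)$. The last letter of $\sigma\in\S_{m+2}$ lies in no inversion if it has type $1$, and in $m+1$ inversions if it has type $2$. Counting all inversions therefore turns $H$ into $(H_1(z),qH_2(qz))$.

Each permutation with $l\ge2$ arises uniquely from a shorter one, $\sigma$, by appending a word $\tau$ and then a new largest or smallest letter. The letters of $\tau$ lie between $\min\sigma$ and $\max\sigma$. They are interleaved freely with the other $m$ letters of $\sigma$, and each forms an inversion with $\max\sigma$. The index $m$ becomes $m+|\tau|+1$, so~\eqref{eq:shuffle} gives
$$
H'(z)=\big(H_1(z),\,qH_2(qz)\big)\big(\hat w_{ij}(qz)\big)_{i,j}.
$$
At $z=z_k$ this reads $H(z_k)-H(z_{k+1})=(H_1(z_k),qH_2(z_{k+1}))(\kappa_{ij})_{i,j}$, which is equivalent to $H(z_k)=H(z_{k+1})G_k$. Now iterate and use $H(z_k)\equiv H(0)\pmod{q^k}$.
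\end{proof}

When only $w_{11}$ is nonzero, Lemma~\ref{lem:one} is Gessel's infinite product~\cite{Ge}. We turn to the opposite pair. Every $\sigma\in\S_n^+$ factors uniquely as
\begin{equation}\label{eq:fac}
\sigma=\sigma_L\,r_0\,\tau_1r_1\cdots\tau_lr_l\,\sigma_R,\qquad r_0=1,\quad r_l=n,
\end{equation}
where $r_1,\dots,r_{l-1}$ are those letters standing between $1$ and $n$ that are left-to-right maxima or right-to-left minima of $\sigma$. We use the following terms for this factorization.
\begin{itemize}
\item For $i<l$, the \emph{type} $\epsilon_i$ of $r_i$ is $2$ if $r_i$ is a right-to-left minimum, and $1$ otherwise. We put $\epsilon_l=1$.
\item For $0<i<l$, the letter $r_i$ is a \emph{pivot} if it is both a left-to-right maximum and a right-to-left minimum.
\end{itemize}
Given pattern functions $\lambda,\rho,w_{ij}$ and an element $w_0\in\A$, define
\begin{equation}\label{eq:omega}
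\omega(\sigma):=\lambda(\sigma_L)\,\omega_1\cdots\omega_l\,\rho(\sigma_R),\qquad
\omega_i:=\begin{cases}w_0,&\text{if $r_i$ is a pivot};\\ w_{\epsilon_{i-1}\epsilon_i}(\tau_i),&\text{otherwise}.\end{cases}
\end{equation}
For instance, $\sigma=421653798$ has $(r_0,\dots,r_4)=(1,6,3,7,9)$, the only pivot is $7$, and
$$
\omega(\sigma)=\lambda(21)\,w_{21}(\emptyset)\,w_{12}(1)\,w_0\,w_{21}(\emptyset)\,\rho(1).
$$

\begin{thm}\label{thm:two}
Put $L_k=\hat\lambda'(z_k)$, $R_k=\hat\rho'(z_k)$ and $\theta=t(1-tw_0)^{-1}w_{21}(\emptyset)$. Let
\begin{gather*}
U_k=\begin{pmatrix}1&0&-t^2q^kL_k&0\\0&1&-\kappa_{12}&0\\0&0&1-\kappa_{22}&0\\0&0&0&1\end{pmatrix},\qquad
V_k=\begin{pmatrix}1&0&0&0\\0&1-\kappa_{11}&0&tq^k(q^k;q)_\infty R_k\\0&-\kappa_{21}&1-q^k&0\\0&0&0&1\end{pmatrix},\\
T_k=U_k^{-1}V_k,\qquad Z=\begin{pmatrix}0&-t\lambda(\emptyset)\theta\\ \rho(\emptyset)&1\\0&-\theta\\1&0\end{pmatrix},
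\end{gather*}
and let $\Omega$ consist of the first two rows of $(T_1T_2\cdots)Z$. Then, in $\A[[t,q]]$,
\begin{equation}\label{eq:two}
\sum_{n\ge2}t^n\sum_{\sigma\in\S_n^+}\omega(\sigma)q^{\inv(\sigma)}=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}.
\end{equation}
\end{thm}

\begin{proof}
Denote the left side of~\eqref{eq:two} by $\mathcal W$. We build $\sigma$ from left to right and remember only the smallest of the letters still to come. This is enough to recognize the right-to-left minima already written.

\smallskip\noindent\emph{Step 1: stems.}
A \emph{stem} is a permutation $\pi=\pi_1\cdots\pi_m\mu\in\S_{m+1}$, $m\ge1$, such that $\mu\ne1$ and either $\pi_m=m+1$ (a stem of \emph{type} $1$) or $\pi_m<\mu$ (a stem of \emph{type} $2$). We call $\pi_1\cdots\pi_m$ its \emph{body} and $\mu$ its \emph{marker}. Its \emph{height} $h$ is the number of letters greater than $\mu$.

The body factors as $\sigma_Lr_0\tau_1r_1\cdots\tau_lr_l$ with $l\ge0$, where $r_0=1$ and $r_1,\dots,r_l$ are the later letters of the body that are left-to-right maxima or right-to-left minima of $\pi$. Here $r_i$ has type $2$ if it is a right-to-left minimum of $\pi$ and type $1$ otherwise, so $r_l$ has the type of the stem. For $1\le i\le l$, we call $r_i$ a pivot if it is both a left-to-right maximum and a right-to-left minimum of $\pi$. With $\omega_i$ as in~\eqref{eq:omega}, put
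\begin{gather*}
\nu(\pi):=t^mq^{\inv(\pi_1\cdots\pi_m)}\lambda(\sigma_L)\,\omega_1\cdots\omega_l,\\
f(s):=\sum_{\pi\text{ of type }1}\nu(\pi)s^{(h-1)},\qquad g(s):=\sum_{\pi\text{ of type }2}\nu(\pi)s^{(h)}.
\end{gather*}
The coefficient of each power of $t$ is a polynomial in $s$. Stems of positive height are counted by $f$ and $g'$, in both cases with the factor $s^{(h-1)}$. Stems of height $0$ have type $2$ and are counted by $g(0)$.

\smallskip\noindent\emph{Step 2: equations for $f$ and $g$.}
Let $\pi$ be a stem with $l\ge1$. The smallest letter of $\tau_lr_l\mu$ is a right-to-left minimum, so it is $r_l$ or $\mu$. Delete the other letters of $\tau_lr_l\mu$ and standardize. The result is a stem, the \emph{parent} of $\pi$, and its factorization, types and pivots agree with those of $\pi$ up to $r_{l-1}$.

Conversely, consider a stem with body $B$, marker $\mu$ and height $h$. In any child, the new word $\tau$ has all its letters above $\mu$. They are also below $\max B$, since none of them is a left-to-right maximum. Every word $\tau$ with these two properties is allowed. Up to standardization, the children are therefore
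\begin{enumerate}
\item[(i)] $B\,\tau\,r\,\mu$, of type $1$, where $r$ is a new largest letter;
\item[(ii)] $B\,\tau\,\mu\,\mu'$, of type $2$, where the new marker $\mu'$ is any new letter above $\mu$.
\end{enumerate}
Put $j=h+|\tau|$. A child (i) has height $j+1$, and $r$ adds no inversion to its body. In a child (ii), the letter $\mu$ adds $j$ inversions to the body, and the choices of $\mu'$ produce each of the heights $0,1,\dots,j$ once. Note that
\begin{equation}\label{eq:tel}
(1-D)\big(s^{(0)}+s^{(1)}+\cdots+s^{(j)}\big)=s^{(j)}.
\end{equation}

If $h\ge1$, the letters of $\tau$ are interleaved freely with the $h-1$ letters strictly between $\mu$ and $\max B$. Each of them forms an inversion with $\max B$ and none with a letter of $B$ below $\mu$. No new pivot arises, since $\mu<\max B$ in (ii). If $h=0$, then $\tau$ is empty. The child (i) then has height $1$ and gains the factor $tw_{21}(\emptyset)$. In the child (ii) the letter $\mu$ is a pivot, and the factor is $tw_0$.

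It remains to count the stems with $l=0$. They have the form $\sigma_L1\mu$, the letter $1$ lies in $|\sigma_L|$ inversions, and each of the heights $0,\dots,|\sigma_L|$ occurs once for each pattern of $\sigma_L$. Collecting all cases and using~\eqref{eq:shuffle} and~\eqref{eq:tel}, we obtain
\begin{gather}
f'(s)=t\big(f(s)\hat w_{11}(qts)+g'(s)\hat w_{21}(qts)\big),\qquad f(0)=tg(0)w_{21}(\emptyset),\label{eq:f}\\
g(s)-g'(s)=t\hat\lambda(qts)+tg(0)w_0+J(qs),\label{eq:g}
\end{gather}
where $J$ is determined by $J(0)=0$ and $J'(s)=t\big(f(s)\hat w_{12}(qts)+g'(s)\hat w_{22}(qts)\big)$. At $s=0$, equation~\eqref{eq:g} says that $g(0)(1-tw_0)=t\lambda(\emptyset)+g'(0)$. Hence
\begin{equation}\label{eq:bdry}
f(0)=\big(t\lambda(\emptyset)+g'(0)\big)\theta.
\end{equation}

\smallskip\noindent\emph{Step 3: completing a stem.}
If $\sigma\in\S_n^+$ ends with $n$, append a marker just below $n$. This is a bijection onto the stems of type $1$ and height $1$, and it preserves $\sigma_L$ and $\omega_1,\dots,\omega_l$. These permutations thus contribute $f(0)\rho(\emptyset)$ to $\mathcal W$.

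If $|\sigma_R|=c\ge1$, replace $\sigma_R$ by its smallest letter $\mu$. This gives a stem of type $1$, of height $h$ say, with the same factors $\omega_i$. To recover $\sigma$ we choose the pattern of $\sigma_R$ and interleave its $c-1$ letters other than $\mu$ with the $h-1$ letters of the body strictly between $\mu$ and $n$. The other inversions between the body and $\sigma_R$ involve $\mu$ or $n$, and there are $h+c-1$ of them. Let $\Lambda$ be the linear map that sends every $s^{(m)}$ to $1$. By~\eqref{eq:shuffle},
$$
\mathcal W=f(0)\rho(\emptyset)+\Lambda\big(qt\,f(qs)\,\hat\rho'(qts)\big).
$$
Put $s_k=q^k/(1-q)$ and $\varphi_k=\varphi(s_k)$. We claim that
$$
\Lambda(\varphi)=\sum_{k\ge0}q^k(q^{k+1};q)_\infty\,\varphi_k,
$$
which is the $q$-integral form of the $q$-gamma function~\cite[Section~1.11]{GR}. Indeed, for $\varphi=s^{(m)}$ we have $\varphi_k=q^{km}/(q;q)_m$, and the claim is Euler's identity $\sum_{k\ge0}q^{k(m+1)}/(q;q)_k=1/(q^{m+1};q)_\infty$. Since $ts_k=z_k$, it follows that
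\begin{equation}\label{eq:W}
\mathcal W=f(0)\rho(\emptyset)+\sum_{k\ge1}tq^k(q^k;q)_\infty f_kR_k.
\end{equation}

\smallskip\noindent\emph{Step 4: solving the equations.}
Write $g'_k=g'(s_k)$, and note that $(D\varphi)(s_k)=q^{-k}(\varphi_k-\varphi_{k+1})$. Let $k\ge1$. Evaluating~\eqref{eq:f} at $s_k$ gives
\begin{equation}\label{eq:fk}
f_{k+1}=f_k(1-\kappa_{11})-g'_k\kappa_{21}.
\end{equation}
Applying $D$ to~\eqref{eq:g} gives $g'-Dg'=qt^2\hat\lambda'(qts)+qJ'(qs)$. We evaluate this at $s_{k-1}$ and multiply by $q^{k-1}$ to get
\begin{equation}\label{eq:gk}
(1-q^{k-1})g'_{k-1}=-t^2q^kL_k-f_k\kappa_{12}+g'_k(1-\kappa_{22}).
\end{equation}
Define
$$
C_k:=\sum_{1\le i<k}tq^i(q^i;q)_\infty f_iR_i,\qquad S_k:=\big(1,\ f_k,\ (1-q^{k-1})g'_{k-1},\ C_k\big).
$$
By~\eqref{eq:gk} and~\eqref{eq:fk}, we have $S_k=(1,f_k,g'_k,C_k)U_k$ and $S_{k+1}=(1,f_k,g'_k,C_k)V_k$. Hence $S_{k+1}=S_kT_k$. The factor $1-q^{k-1}$ vanishes for $k=1$, so the unknown $g'_0$ drops out, as in the kernel method, and $S_1=(1,f_1,0,0)$.

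As $k\to\infty$, the vector $S_k$ tends $q$-adically to $S_\infty=(1,f(0),g'(0),C_\infty)$. Equations~\eqref{eq:W} and~\eqref{eq:bdry} say that $S_\infty Z=(\mathcal W,0)$. Therefore
$$
(1,f_1)\,\Omega=(\mathcal W,0).
$$
Since $T_k$ is the identity modulo $q^k$, we have $\Omega_{22}\equiv1\pmod q$, so $\Omega_{22}$ is invertible. The second coordinate gives $f_1=-\Omega_{12}\Omega_{22}^{-1}$, and the first then gives~\eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

For $i,j\in\{0,\infty\}$ let $F_{ij}(z)=\sum_{m\ge1}\sum_{\tau\in\S_m}u_{ij}(\tau)q^{\inv(\tau)}z^{(m)}$, where $u_{ij}(\tau)$ is the product of the weights of the letters of $\tau$ under the boundary condition $(i,j)$. The evaluation $F_{\infty\infty}=F(x,y,u_4,q;z)$ is the theorem of Pan and Zeng~\cite{PZ}. We need all four series, and include a short proof.

\begin{lem}\label{lem:PXY}
With the notation~\eqref{def:PXY},
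$$
u_2F_{\infty\infty}=u_1F_{00}=\Phi,\qquad 1+F_{\infty0}=X,\qquad 1+F_{0\infty}=Y.
$$
\end{lem}

\begin{proof}
Put $\bar X=1+F_{\infty0}$ and $\bar Y=1+F_{0\infty}$. Cutting $\tau$ at its smallest letter gives $F_{\infty\infty}'=u_1\bar X(qz)\bar Y(z)$. Cutting at the largest letter gives
$$
F_{00}'=u_2\bar Y(z)\bar X(qz),\quad \bar X'=\big(u_4+u_2F_{\infty\infty}(z)\big)\bar X(qz),\quad \bar Y'=\bar Y(z)\big(u_3+u_2F_{\infty\infty}(qz)\big).
$$
So $u_2F_{\infty\infty}=u_1F_{00}$, and it suffices to check that the series~\eqref{def:PXY} satisfy
\begin{equation}\label{eq:sys}
\Phi'=xyX(qz)Y(z),\qquad X'=(u_4+\Phi(z))X(qz),\qquad Y'=(u_3+\Phi(qz))Y(z),
\end{equation}
because this system has only one solution with constant terms $0,1,1$.

We use the rule $(\varphi/\psi)'=(\varphi'\psi-\varphi\psi')(z)/(\psi(z)\psi(qz))$. From $e_x'=(x-u_4)e_x$ and $e_y'=(y-u_4)e_y$ we get $\Delta'=-(u_4+\Phi)\Delta$, which is the second equation of~\eqref{eq:sys}. The first follows from
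$$
(e_x-e_y)'\Delta-(e_x-e_y)\Delta'=(xe_x-ye_y)\Delta+xy(e_x-e_y)^2=(x-y)^2e_xe_y.
$$
For the third, write $Y=(x-y)/\Gamma$ with $\Gamma=x/e_x-y/e_y$, so that $\Phi\Gamma=xy(1/e_y-1/e_x)$. We have $(1/e_x)'=-(x-u_4)/e_x(qz)$ and $x(x-u_4)=u_3x-xy$, and likewise for $y$. Hence $\Gamma'(z)=-(u_3+\Phi(qz))\Gamma(qz)$, as required.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{main}}]
Distribute $\wt(\sigma)$ over the letters of $\sigma\in\S_n^+$. Each letter receives its factor of $u(\sigma)$ and the variables of the kinds of records to which it belongs, except that $n$ does not receive $\a\b$ and $1$ does not receive $\g\de$. We show that $\wt$ has the form~\eqref{eq:omega}.

Consider first the letters standing between $1$ and $n$ in~\eqref{eq:fac}. None of them is a left-to-right minimum or a right-to-left maximum. The definitions give the following facts.
\begin{itemize}
\item The letters of $\tau_i$ are smaller than whichever of $r_{i-1},r_i$ has type $1$, and larger than whichever has type $2$.
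\item If $\tau_i$ is empty, then $r_{i-1}>r_i$ exactly when $(\epsilon_{i-1},\epsilon_i)=(1,2)$.
\item A letter of type $1$ is preceded by an ascent, and a letter of type $2$ is followed by an ascent.
\item If $r_i$ is a pivot, then the letter before it is a right-to-left minimum. Thus $\tau_i$ is empty, $\epsilon_{i-1}=2$, and $r_i$ is a double ascent.
\end{itemize}
Assign the letters of $\tau_i$ to $\omega_i$. For $0<i<l$, assign $r_i$ to $\omega_{i+1}$ if it has type $1$, and to $\omega_i$ if it has type $2$. By these facts and Lemma~\ref{lem:PXY}, the factors $\omega_i$ are as in~\eqref{eq:omega}, with
$$
w_0=\a\de u_3,\qquad(\hat w_{ij})=\begin{pmatrix}\a(u_3+\Phi)&\a\de u_1u_2X\\ Y&\de(u_3+\Phi)\end{pmatrix}.
$$

Let $\lambda(\sigma_L)$ be the product of the weights of the letters of $\sigma_L1$. The letters of $\sigma_L$ precede both $1$ and $n$, so they are not right-to-left records and $\lambda$ is a pattern function. We have $\lambda(\emptyset)=\a\xi_1$. If $\sigma_L$ is nonempty, factor $\sigma_L1$ as in Lemma~\ref{lem:one}. Its first letter has weight $\a\g\xi_{\epsilon_1}$, and its last letter has weight $u_1$. Every other record is preceded by an ascent if it has type $1$ and by a descent if it has type $2$, and we assign it to the word $\tau$ that follows it. Thus $\hat\lambda'=u_1H_2$, where Lemma~\ref{lem:one} is applied with
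$$
(h_1,h_2)=\a\g(\xi_1,\xi_2),\qquad(\hat w_{ij})=\begin{pmatrix}\a(u_3+\Phi)&\a u_2X\\ \g u_1Y&\g(u_4+\Phi)\end{pmatrix}.
$$
Consequently $\hat\lambda'(z_k)$ is the series $L_k$ of the introduction.

Let $\rho(\sigma_R)$ be the product of the weights of the letters of $n\sigma_R$. Reversal followed by complement maps $\S_n^+$ to itself, exchanges the roles of $\sigma_L1$ and $n\sigma_R$, and preserves inversions, double ascents and double descents. It acts on the other weights by $\a\leftrightarrow\de$, $\b\leftrightarrow\g$, $u_1\leftrightarrow u_2$ and $\xi_i\leftrightarrow\eta_i$. Hence $\rho(\emptyset)=\de\eta_1$, and $\hat\rho'(z_k)$ is the series $R_k$ of the introduction.

Now apply Theorem~\ref{thm:two}, with $\theta=t/(1-\a\de u_3t)$. As the weights commute, the right side of~\eqref{eq:two} is $\det\Omega/\Omega_{22}$. This quotient does not change when the second column of $Z$ is multiplied by $1-\a\de u_3t$, and~\eqref{eq:main} follows.
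\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:opp}}]
Set $\b=\g=0$ in Theorem~\ref{main}. Only permutations with $\sigma_1=1$ and $\sigma_n=n$ survive. Removing these two letters shows that the left side of~\eqref{eq:main} is $\a\de\xi_1\eta_1t^2$ times the required series. On the right side $L_k=R_k=0$, so $T_1T_2\cdots$ is block diagonal with blocks $1,Q,1$. Therefore
$$
\Omega=\begin{pmatrix}0&-\a\xi_1t^2\\ \de\eta_1Q_{11}&(1-\a\de u_3t)Q_{11}-tQ_{12}\end{pmatrix},
$$
and the corollary follows.
\end{proof}

\section{Descent sets, positions of records and the major index}\label{Sec:3}

In this section $\A$ is generated by $\ba,\bb,\a,\b,\g,\de$, subject only to the relations that the four Greek letters commute with each other. For $\sigma\in\S_n$ define
$$
\langle\sigma\rangle:=m_1\mathbf c_1m_2\mathbf c_2\cdots\mathbf c_{n-1}m_n.
$$
Here $\mathbf c_i=\bb$ if $i$ is a descent and $\mathbf c_i=\ba$ otherwise. The monomial $m_i$ is the product of those of $\a,\b,\g,\de$ for which $\sigma_i$ is counted by $\lma,\rma,\lmi,\rmi$, respectively. For example, $\langle132\rangle=\a\g\de\,\ba\,\a\b\,\bb\,\b\de$. Knowing $\langle\sigma\rangle$ is the same as knowing $n$, the descent set, and the set of positions of each kind of record.

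Let $*$ be the anti-automorphism of $\A$ that fixes $\ba$ and $\bb$ and exchanges $\a\leftrightarrow\de$ and $\b\leftrightarrow\g$. Put
$$
E:=\sum_{m\ge1}(\ba-\bb)^{m-1}z^{(m)},\qquad N:=(1-E\bb)^{-1}E.
$$

\begin{thm}\label{thm:sets}
Let $H_2(z_k)$ be given by the product in Lemma~\ref{lem:one} with
$$
(h_1,h_2)=(\a\g\,\ba\,\a,\ \a\g\,\bb\,\g),\qquad(\hat w_{ij})=\begin{pmatrix}(\ba+\bb N\ba)\a&(\bb+\bb N\bb)\g\\(\ba+\ba N\ba)\a&(\bb+\ba N\bb)\g\end{pmatrix}.
$$
Form the matrix $\Omega$ of Theorem~\ref{thm:two} from
\begin{gather*}
L_k=H_2(z_k)\,\de,\qquad R_k=H_2(z_k)^*,\qquad\lambda(\emptyset)=\a\g\de,\qquad\rho(\emptyset)=\b\de,\\
w_0=\ba\,\a\de,\qquad(\hat w_{ij})=\begin{pmatrix}(\ba+\bb N\ba)\a&(\bb+\bb N\bb)\de\\(\ba+\ba N\ba)\a&(\ba+\ba N\bb)\de\end{pmatrix}.
\end{gather*}
Then
\begin{equation}\label{eq:sets}
\sum_{n\ge2}t^n\sum_{\sigma\in\S_n^+}\langle\sigma\rangle\,q^{\inv(\sigma)}=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}.
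\end{equation}
After the exchanges $\ba\leftrightarrow\bb$, $\a\leftrightarrow\g$, $\b\leftrightarrow\de$, the right side enumerates $\S_n\setminus\S_n^+$ by $\langle\sigma\rangle q^{\binom n2-\inv(\sigma)}$.
\end{thm}

\begin{proof}
We first recall the classical fact (compare~\cite{St76}) that
$$
N=\sum_{m\ge1}\sum_{\tau\in\S_m}\mathbf c_1\cdots\mathbf c_{m-1}\,q^{\inv(\tau)}z^{(m)},
$$
where $\mathbf c_1\cdots\mathbf c_{m-1}$ lists the ascents and descents of $\tau$. To see this, write each $\ba$ as $(\ba-\bb)+\bb$, expand, and cut $\tau$ at every factor $\bb$. The pieces are arbitrary nonempty increasing words, so by~\eqref{eq:shuffle} the sum is $\sum_{j\ge0}(E\bb)^jE$.

Now cut $\langle\sigma\rangle$ according to~\eqref{eq:fac}. Let $\lambda(\sigma_L)$ be the part up to and including the monomial of the letter $1$. For $i<l$, let $\omega_i$ run from the step after $r_{i-1}$ through the monomial of $r_i$. Let $\omega_l$ end with the factor $\a$ of the letter $n$, and let $\rho(\sigma_R)$ be the rest. The four facts listed in the proof of Theorem~\ref{main} determine the steps into and out of each $\tau_i$, and they give the stated $w_0$ and $\hat w_{ij}$. The values of $\lambda(\emptyset)$ and $\rho(\emptyset)$ are immediate.

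For nonempty $\sigma_L$, cut $\lambda(\sigma_L)$ after the monomials of the records $r_1,r_2,\dots$ of Lemma~\ref{lem:one}. The pieces are those of the first display of the theorem, and the factor $\de$ of the letter $1$ is left over. So $\hat\lambda'=H_2\de$. Reversal followed by complement acts on $\langle\sigma\rangle$ as $*$. It turns the leftover $\de$ into the factor $\a$ of the letter $n$, which already belongs to $\omega_l$. So $\hat\rho'=H_2^*$, and Theorem~\ref{thm:two} yields~\eqref{eq:sets}. The last assertion follows by taking complements.
\end{proof}

Theorem~\ref{thm:sets} refines every statistic that depends only on the descent set. For the major index we get a formula of the shape introduced by Garsia and Gessel~\cite{GG}. For $r\ge0$, let $\Theta_r$ be the right side of~\eqref{eq:sets} with $\a,\b,\g,\de$ taken as scalars and
$$
\ba=\begin{pmatrix}u_3&0\\u_1&0\end{pmatrix}\otimes\big(p^j\chi(i\ge j)\big)_{0\le i,j\le r},\qquad
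\bb=\begin{pmatrix}0&u_2\\0&u_4\end{pmatrix}\otimes\big(p^j\chi(i>j)\big)_{0\le i,j\le r},
$$
where $\chi$ is $1$ on true statements and $0$ on false ones. Put $\mathbf x_r=(1,0)\otimes(1,p,\dots,p^r)$ and $\mathbf y_r=(u_2,u_4)^{\mathsf T}\otimes(1,\dots,1)^{\mathsf T}$.

\begin{cor}\label{cor:maj}
With all statistics evaluated at $\sigma$,
$$
\sum_{n\ge2}\frac{t^n}{(v;p)_{n+1}}\sum_{\sigma\in\S_n^+}u_1^{\V}u_2^{\M}u_3^{\da}u_4^{\dd}\a^{\lma}\b^{\rma}\g^{\lmi}\de^{\rmi}v^{\des}p^{\maj}q^{\inv}=\sum_{r\ge0}v^r\,\mathbf x_r\Theta_r\mathbf y_r.
$$
If the exchanges of Theorem~\ref{thm:sets} are made in~\eqref{eq:sets} before the matrices are substituted, the same formula holds for $\S_n\setminus\S_n^+$, with $\inv$ replaced by $\binom n2-\inv$.
\end{cor}

\begin{proof}
The substitution is an algebra homomorphism, so it suffices to evaluate $\mathbf x_r\langle\sigma\rangle\mathbf y_r$. The Greek letters count the records. The first tensor factor remembers whether the previous step was an ascent or a descent, and it produces $u_1^{\V}u_2^{\M}u_3^{\da}u_4^{\dd}$. The second produces $\sum p^{i_1+\cdots+i_n}$, summed over $r\ge i_1\ge\cdots\ge i_n\ge0$ with $i_j>i_{j+1}$ at each descent $j$. With $i_0=r$ and $i_{n+1}=0$ we have
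$$
v^rp^{i_1+\cdots+i_n}=\prod_{j=0}^n(vp^j)^{i_j-i_{j+1}}.
$$
Summing over $r$ and the $i_j$ therefore gives $v^{\des}p^{\maj}/(v;p)_{n+1}$.
\end{proof}

Each triple in~\eqref{eq:triples} is a specialization of the distribution in Corollary~\ref{cor:maj}.

\section{The variation of Ji's polynomials}\label{Sec:4}

The polynomials whose generating function is asked for in~\cite[Section~5]{DLP} are
$$
\tilde P_n:=u_1^{-1}\sum_{\sigma\in\S_n}u_{\infty\infty}(\sigma)\,\a^{\lma(\sigma)-1}\b^{\rma(\sigma)-1}.
$$
We have $\tilde P_1=1$. For $n\ge2$, the polynomial $u_1\tilde P_n$ is the value of $W_n$ at $q=\g=\de=1$ and $(\xi_1,\xi_2,\eta_1,\eta_2)=(u_1,u_4,u_3,u_1)$. When $\g=\de=1$, the cut at the largest letter used in~\cite{DLP} is available again. The weights of the two end letters make the resulting equations inhomogeneous, so the products of Theorem~\ref{thm:DLP} become sums of products.

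\begin{thm}\label{thm:ends}
Let $\g=\de=1$ and write $F(t)=F(x,y,u_4,q;t)$. Then
\begin{equation}\label{eq:ends}
\sum_{n\ge1}W_{n+1}\frac{t^n}{[n]_q!}=\eta_1\mathcal L(t)+\xi_2\mathcal R(qt)+u_2\mathcal L(t)\mathcal R(qt),
\end{equation}
where
\begin{align*}
\mathcal L(t)&=\sum_{k\ge0}(1-q)tq^k\a\big(\xi_1+\xi_2F(tq^{k+1})\big)\prod_{j=0}^{k}\Big[1-(1-q)tq^j\a\big(u_3+u_2F(tq^{j+1})\big)\Big]^{-1},\\
\mathcal R(t)&=\sum_{k\ge0}(1-q)tq^k\b\big(\eta_2+\eta_1F(tq^k)\big)\prod_{j=0}^{k-1}\Big[1+(1-q)tq^j\b\big(u_4+u_2F(tq^j)\big)\Big].
\end{align*}
\end{thm}

\begin{proof}
Write $\sigma\in\S_{n+1}$ as $\sigma'(n+1)\sigma''$. Let $\mathcal L$ and $\mathcal R$ be the $q$-exponential generating functions of the nonempty words $\sigma'$ and $\sigma''$, counted by their own inversions and by the weights that their letters have in $\sigma$. The letter $n+1$ lies in $|\sigma''|$ inversions. Its weight is $\eta_1$ if $\sigma''$ is empty, $\xi_2$ if $\sigma'$ is empty, and $u_2$ otherwise. By~\eqref{eq:shuffle}, this proves~\eqref{eq:ends}.

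Next cut $\sigma'$ at its largest letter, distinguishing whether this letter comes first. Cut $\sigma''$ at its largest letter, distinguishing whether it comes last. Since $F=F_{\infty\infty}$, we get
\begin{equation}\label{eq:LR}
\begin{aligned}
D\mathcal L(t)&=\a\big(\xi_1+\xi_2F(qt)\big)+\a\big(u_3+u_2F(qt)\big)\mathcal L(t),\\
D\mathcal R(t)&=\b\big(\eta_2+\eta_1F(t)\big)+\b\big(u_4+u_2F(t)\big)\mathcal R(qt).
\end{aligned}
\end{equation}
These equations express $\mathcal L(t)$ through $\mathcal L(qt)$ and $\mathcal R(t)$ through $\mathcal R(qt)$. Iterating them and using $\mathcal L(0)=\mathcal R(0)=0$ gives the two sums.
\end{proof}

\begin{cor}\label{cor:tilde}
Put
$$
F_0(t)=\frac{e^{xt}-e^{yt}}{xe^{yt}-ye^{xt}},\qquad K_i(t)=\frac{(x-y)e^{u_it}}{xe^{yt}-ye^{xt}}\quad(i=3,4),
$$
and
$$
I_3=\a K_3(t)^{\a}\int_0^t\frac{1+u_4F_0(z)}{K_3(z)^{\a}}\,dz,\qquad I_4=\b K_4(t)^{\b}\int_0^t\frac{1+u_3F_0(z)}{K_4(z)^{\b}}\,dz.
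$$
Then
$$
\sum_{n\ge0}\tilde P_{n+1}\frac{t^n}{n!}=1+u_3I_3+u_4I_4+u_1u_2I_3I_4.
$$
\end{cor}

\begin{proof}
The coefficients of $t^n/[n]_q!$ in~\eqref{eq:ends} and~\eqref{eq:LR} are polynomials in $q$, so we may set $q=1$. Then $F=u_1F_0$, $Y=K_3$ and $X=K_4$, and~\eqref{eq:sys} gives $K_i'/K_i=u_3+u_2F$ for $i=3$ and $K_i'/K_i=u_4+u_2F$ for $i=4$. Take $(\xi_1,\xi_2,\eta_1,\eta_2)=(u_1,u_4,u_3,u_1)$. The linear differential equations~\eqref{eq:LR} then have the solutions $\mathcal L=u_1I_3$ and $\mathcal R=u_1I_4$. Substitute these into~\eqref{eq:ends}, divide by $u_1$, and add $\tilde P_1=1$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{main} differs in form from Theorem~\ref{thm:DLP}. It gives an ordinary generating function for half of $\S_n$, and the other half is supplied coefficientwise by~\eqref{eq:half}. Its products converge $q$-adically, so one should set $q=1$ only after extracting the polynomial $W_n^+$. We do not know a comparable expression for the $q$-exponential generating function of $W_n$ with all four record variables free.

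The list of triples in~\cite{DLP} also involves cycles, excedances and admissible inversions, and those triples are not treated here. Neither are the inverse descents studied by Jin~\cite{Jin}. On the other hand, Theorem~\ref{thm:two} allows arbitrary weights on the words between consecutive records. It therefore applies to any further statistic that splits over these words and whose joint distribution with $\inv$ on them is known.

\end{document}
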